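# The Cost of Collecting and Distributing in Strong Junction Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the strong junction tree method for influence diagrams can be improved when the cliques have bounded size and exact answers are required. We construct diagrams with $O(n)$ variables on which every message passing scheme in such a tree transmits $\Omega(n^2)$ bits. We also give an algorithm that bypasses message passing and, given such a tree, solves any diagram in an almost linear number of bit operations. We then show that utilities admit no linear-time distribute operation. With $k$ decisions, deciding whether one of $n$ possible observations is worth its price can require $\Omega(nk)$ operations in an algebraic computation tree, and this is tight. Under the Strong Exponential Time Hypothesis, the problem requires essentially quadratic time on a random access machine.

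## 1 INTRODUCTION

A sequential decision problem under uncertainty can be specified compactly by an influence diagram (Howard and Matheson, 1981). Shachter (1986) and Shenoy (1992) solve such a diagram by removing one variable at a time. Jensen, Jensen, and Dittmer (1994) organize the removals as a single *collect* operation in a strong junction tree. Later methods obtain smaller tables (Madsen and Jensen, 1999; Lauritzen and Nilsson, 2001; Pralet et al., 2006).

When the cliques have bounded size, the collect operation uses linearly many arithmetic operations, and there might seem to be nothing left to gain. However, the numbers grow on their way to the root, so an exact implementation takes quadratic time. We show that no message passing scheme in a strong junction tree with bounded cliques can avoid this (Theorem 1). Nevertheless, a diagram with such a tree, described by $L$ bits, can be solved exactly in $O(L^{1+\varepsilon})$ bit operations (Theorem 2). We know of no earlier subquadratic bound, even for time-dependent finite-horizon Markov decision processes with an arbitrary fixed number of states.

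In a belief network, a *distribute* operation after the collect yields the marginals of all variables (Jensen et al., 1990). Jensen et al. (1994) remark that their absorption has a symmetric version, and they ask for a distribute operation for probabilities. Once the policies are fixed, this is ordinary propagation. A distribute operation for utilities would do more: it would give the value of information of every variable at once.

For a single decision, Dittmer and Jensen (1997) obtain all these values from a number of propagations that does not depend on the number of variables. For a sequence of decisions, their method and that of Shachter (1999) revisit the path to the root once for each variable. We show that this repetition is necessary, even with bounded cliques. For $n$ variables and $k$ decisions, order $nk$ arithmetic operations beyond the collect are sufficient and, in the worst case, necessary (Theorems 3 and 4). A quadratic lower bound holds for general algorithms under the Strong Exponential Time Hypothesis (Theorem 5).

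Our algorithm combines the rounding method of Frank and Tardos (1987) with the recursion used in fast greatest common divisor algorithms (Schönhage, 1971). The closest result we know is due to Bell and Schleimer (2025). They use such a recursion and the topology of curves to obtain quasi-linear time for the word problem in mapping class groups, where iterating piecewise linear maps takes quadratic time. The sources of our examples are credited as they arise.

## 2 STRONG JUNCTION TREES

An influence diagram has a set $U$ of variables, each with finitely many and at least two states. These are the decisions $D_1,\ldots,D_k$ and the random variables, which are grouped by time of observation:

$$I_0\prec D_1\prec I_1\prec\cdots\prec D_k\prec I_k .$$

Each random variable has a conditional probability table given its parents in an acyclic directed graph. Decisions have no parents, and no descendant of a decision precedes it. We write $\phi_U$ for the product of the probability tables and $\psi$ for the utility function, which is given as a sum of tables.

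The operator $\mathsf M_V$ eliminates the variables of $V$ in reverse temporal order, summing over random variables and maximizing over decisions. The maximum expected utility is $\mathrm{MEU}=\mathsf M_U(\phi_U\psi)$.

A *junction tree* is a tree of sets of variables, called cliques, in which the cliques containing any given variable form a subtree. We do not require cliques to be maximal. Every table is assigned to a clique that contains its domain. In a rooted tree, the *separator* of a clique is its intersection with its parent, and the root has the empty separator. The tree is *strong* if each clique can be ordered consistently with $\prec$ so that its separator comes first.

We use a division-free form of the collect operation. A probability table $\phi_A$ is represented by the pair $(\phi_A,0)$, and a utility table $\psi_j$ by $(1,\psi_j)$. Pairs are combined as in the expectation semiring (Eisner, 2002):

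$$(\phi,\theta)\otimes(\phi',\theta')=(\phi\phi',\ \theta\phi'+\phi\theta').$$

This operation is associative, commutative, and bilinear. A clique $C$ with separator $S$ combines its own tables with the messages of its children. Its *message* is obtained by applying $\mathsf M_{C\setminus S}$ to both components.

In this notation, Jensen et al. (1994) prove that the message of the root is $(1,\mathrm{MEU})$. An optimal policy for $D$ is obtained by recording the maximizing alternatives when $D$ is eliminated from the second component. (Their utility potential is $\theta/\phi$.)

The strong junction tree is always part of the input. It has $m$ cliques, each with at most $K$ joint states. When we count bit operations, table entries are fractions of binary integers, $L$ is the length of the input, and the machine has random access to its memory. Logarithms are to base 2.

### 2.1 CHAINS

A *chain* has random variables $S_0,\ldots,S_k$ with a common state set, and binary decisions $D_1,\ldots,D_k$. We have $I_j=\{S_j\}$, and $S_0$ has a fixed value $s_0$. *Stage* $j$ consists of the table $P(S_j\mid S_{j-1},D_j)$ and a utility $\psi_j(S_{j-1})$, which is zero unless stated otherwise. There is also a terminal utility $V_0(S_k)$.

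The cliques $\{S_{j-1},D_j,S_j\}$ form a strong junction tree, which is a path. The first component of every message in it is 1, and stage $j$ transforms the second component by

$$(T_jV)(s)=\psi_j(s)+\max_{d}\sum_{s'}P(s'\mid s,d)\,V(s').$$

We put $F(V)=(T_1\cdots T_kV)(s_0)$, so that $\mathrm{MEU}=F(V_0)$. We always list stages in the order in which they are absorbed, beginning with stage $k$.

## 3 FROM PROGRAMS TO INFLUENCE DIAGRAMS

Papadimitriou and Tsitsiklis (1987) simulate circuits by Markov decision processes. Balaji et al. (2019) simulate programs with addition, subtraction, and maximization, using an offset to remove the subtractions. We need a version of this idea in which the number of states does not depend on the length of the program.

A *program* has four real registers $u,q,t,g$. Its *operands* are the nine symbols

$$\mathcal O=\{0,\pm u,\pm q,\pm t,\pm g\},$$

and $[s]$ denotes the current value of the operand $s$. An instruction has the form $r\leftarrow y+z$ or $r\leftarrow\max(y,z)$, where $r$ is a register and $y,z\in\mathcal O$.

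With each instruction we associate a stage with state set $\mathcal O$. The following table gives the next state, where $\langle s,s'\rangle$ is a fair lottery between $s$ and $s'$. For an addition, the decision has no effect. For a maximization, it selects an operand $v\in\{y,z\}$.

| current state | $r\leftarrow y+z$ | $r\leftarrow\max(y,z)$ |
|---|---|---|
| $r$ | $\langle y,z\rangle$ | $v$ |
| $-r$ | $\langle -y,-z\rangle$ | $0$ |
| any other $s$ | $\langle s,0\rangle$ | $\langle s,v\rangle$ |

A table $V$ *encodes* the registers with offset $o$ and scale $\lambda>0$ if $V(s)=o+\lambda[s]$ for all $s\in\mathcal O$.

**Lemma 1** *Let $V$ encode the registers with offset $o$ and scale $\lambda$, and let $T$ be the stage of an instruction. Then $TV$ encodes the registers after the instruction, with scale $\lambda/2$. The new offset is $o$ for an addition, and $o+\lambda\mu/2$ for a maximization with result $\mu$.*

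*Proof:* For an addition, the three rows of the table give

$$o+\tfrac\lambda2([y]+[z]),\qquad o-\tfrac\lambda2([y]+[z]),\qquad o+\tfrac\lambda2[s].$$

For a maximization, it is optimal in every state to select an operand of value $\mu$. The rows then give $o+\lambda\mu$, $o$, and $o+\frac\lambda2([s]+\mu)$. With $o'=o+\lambda\mu/2$, these are $o'+\frac\lambda2\mu$, $o'-\frac\lambda2\mu$, and $o'+\frac\lambda2[s]$. ∎

Following Siegelmann and Sontag (1995), we represent a bit string $a=a_1\cdots a_\ell$ by

$$\kappa(a)=\sum_{i=1}^{\ell}(2a_i+1)4^{-i}\in[0,1).$$

The registers *hold* $a$ if $u>0$ and $q=\kappa(a)u$. For a bit $b$ and an operand $y$, let $by$ be the operand $y$ if $b=1$ and the operand $0$ otherwise. We define two programs, of five and nine instructions.

$\mathrm{PUSH}(b)$:

$$q\leftarrow q+u;\quad q\leftarrow q+bu;\quad q\leftarrow q+bu;\quad u\leftarrow u+u;\quad u\leftarrow u+u.$$

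$\mathrm{POP}(b)$:

$$q\leftarrow q+q;\quad q\leftarrow q+q;\quad q\leftarrow q-u;\quad t\leftarrow q-u;\quad t\leftarrow\max(t,0);$$
$$t\leftarrow\max(-t,-u);\quad q\leftarrow q+t;\quad q\leftarrow q+t;\quad g\leftarrow g+bt.$$

**Lemma 2** *Suppose that the registers hold $a$. Then $\mathrm{PUSH}(b)$ places $b$ in front of the string. If $a$ is nonempty, $\mathrm{POP}(b)$ removes $a_1$, leaves $u$ unchanged, and subtracts $a_1bu$ from $g$.*

*Proof:* PUSH replaces $q$ by $(2b+1+\kappa(a))u$ and $u$ by $4u$, as required.

For POP, let $\kappa'=\kappa(a_2\cdots a_\ell)$. After four instructions, $q=(2a_1+\kappa')u$ and $t=(2a_1-1+\kappa')u$. Thus $t<0$ if $a_1=0$, and $t\ge u$ if $a_1=1$. The two maximizations therefore give $t=-a_1u$. The remaining instructions set $q=\kappa'u$ and update $g$ as claimed. ∎

## 4 THE COLLECT OPERATION

### 4.1 A LOWER BOUND FOR MESSAGE PASSING

We allow a wide class of *message passing schemes*. Every clique knows the graph, the tree, and where the tables are assigned, but it knows the entries of its own tables only. The cliques have unlimited computing power and share a source of random bits.

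Control starts at the root. The clique in control may send any nonempty self-delimiting bit string to any neighbor, which then has control. In the end, the root announces an alternative for $D_1$. The *cost* is the worst-case total number of bits sent. Thus a scheme may round or recode the potentials, and it may make any number of passes in both directions.

**Theorem 1** *For every $n$, there is a family of chains with nine states, $15n+3$ stages, probabilities in $\{0,\frac12,1\}$, and utilities in $\{-1,0,1\}$, with the following property. Take any strong junction tree for their common graph with at most $w\le n/2$ variables per clique. Every message passing scheme in that tree that finds the optimal first decision with probability at least $2/3$, for each chain of the family, has cost $\Omega(n^2/w)$.*

*Proof:* For $a,b\in\{0,1\}^n$, start with $u=1$ and $q=t=g=0$, and run the following program:

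1. $\mathrm{PUSH}(a_n),\ldots,\mathrm{PUSH}(a_1)$;
2. $n$ copies of $t\leftarrow t+0$;
3. $\mathrm{POP}(b_1),\ldots,\mathrm{POP}(b_n)$;
4. $t\leftarrow g+g;\ \ t\leftarrow t+u;\ \ t\leftarrow\max(t,0)$.

Form the corresponding chain, with $V_0(s)$ equal to the initial value of $s$ and with $s_0=t$. By Lemma 2, we have $t=(1-2\,a\cdot b)u$ just before the last instruction. By Lemma 1, the unique optimal first decision selects $t$ if $a\cdot b=0$, and selects $0$ otherwise.

Only stages $j\le 9n+3$ depend on $b$, each on at most one bit. Only stages $j>10n+3$ depend on $a$.

Let $C_j$ be the clique nearest the root that contains $S_j$. Since $S_j$ and $S_{j+1}$ share a clique, both $C_j$ and $C_{j+1}$ lie on the path from that clique to the root. If $C_{j+1}$ were a proper ancestor of $C_j$, the separator of $C_j$ would contain $S_{j+1}$ but not $S_j$. This is impossible in a strong tree. Hence $C_0,C_1,\ldots$ lie in this order, possibly with repetitions, on a path leading away from the root.

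A clique occurs at most $w$ times in this sequence. So the path from $C_{9n+3}$ down to $C_{10n+3}$ has edges $e_1,\ldots,e_h$ with

$$h\ge (n+1)/w-1\ge n/(2w).$$

All tables depending on $a$ are assigned below $e_h$. If the table of a stage $j\le 9n+3$ is assigned below $e_1$, then $S_j$ belongs to the separator on $e_1$. There are at most $w$ such tables, and we fix to zero the bits of $b$ on which they depend. At least $n/2$ coordinates remain free.

Now let Alice know $a$ and Bob know $b$, and consider a scheme of cost $B$. Using shared randomness, they choose one of $e_1,\ldots,e_h$ uniformly. Alice simulates the cliques below it, and Bob simulates the others. They give up if more than $10B/h$ bits would cross the edge, which happens with probability at most $1/10$.

They thereby decide whether $a\cdot b=0$ with error at most $1/3+1/10<1/2$. Deciding disjointness on $N$ coordinates with any constant error below $1/2$ takes $\Omega(N)$ bits of communication (Kalyanasundaram and Schnitger, 1992). Hence $B/h=\Omega(n)$. ∎

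The device of adding up the traffic over many cuts goes back to Hennie (1965). The ordinary collect operation sends $O(n^2)$ bits on these chains, so the bound is tight for fixed $w$.

Strongness is what forces the long path. An ordinary junction tree can be rebalanced to logarithmic depth while the number of variables per clique at most triples (Bodlaender and Hagerup, 1998). In such a tree, all the tables of our chains could be sent to the root with $O(n\log n)$ bits.

### 4.2 COLLECTING IN ALMOST LINEAR TIME

We now show how to find all the maximizing alternatives without forming all the messages. A short stretch of the tree can only ask for the signs of linear forms with small coefficients in the message it receives. For that stretch, we may replace the message by any vector that gives the same signs. Truncation does not produce such a vector, because the leading digits may cancel. The construction of Frank and Tardos (1987) does.

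We repeat their construction in order to bound its running time. Fix $0<\varepsilon\le1$. We use fast integer arithmetic and the following consequence of the main result of Neumaier and Stehlé (2016). Given a basis with $\beta$-bit entries of a full-rank lattice $\Lambda\subseteq\mathbb Z^{d+1}$, one can find a nonzero vector of $\Lambda$ of Euclidean length at most $2^d(\det\Lambda)^{1/(d+1)}$ in $d^{O(1)}\beta^{1+\varepsilon}$ bit operations.

**Lemma 3** *Given $x\in\mathbb Z^d$ with $\beta$-bit entries and an integer $W\ge1$, one can compute in $d^{O(1)}(\beta+W)^{1+\varepsilon}$ bit operations a vector $\hat x\in\mathbb Z^d$ with $O(d^2(W+d))$-bit entries such that*

$$\operatorname{sign}(a\cdot\hat x)=\operatorname{sign}(a\cdot x)\quad\text{for all }a\in\mathbb Z^d\text{ with }\|a\|_1\le2^W .$$

*Proof:* Put $N=2^{W+1}$ and $B=(2^dN)^{d+1}$. Let $y\in\mathbb Z^d$ be nonzero, and let $h=\|y\|_\infty$. Consider the lattice generated by $(By,h)$ and $(Bhe_i,0)$, $i=1,\ldots,d$, where the $e_i$ are the unit vectors. Its determinant is $B^dh^{d+1}$. Lattice reduction therefore gives a nonzero vector $(B(qy-hp),\,qh)$ of length at most $hB/N$, with $q\in\mathbb Z$ and $p\in\mathbb Z^d$. Writing $y'=qy-hp$, we have

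$$\|y'\|_\infty\le h/N,\qquad |q|\le B/N .$$

If $q=0$, the first inequality forces $p=0$, which is excluded. So we may assume $q>0$. Also, $\|p\|_\infty\le q+1/N\le B$.

If $y_i\in\{0,h,-h\}$, then $y'_i$ is a multiple of $h$ of absolute value less than $h$, so $y'_i=0$. Thus $y'$ has fewer nonzero entries than $y$, and a smaller norm.

For $\|a\|_1\le 2^W$, we have

$$q\,(a\cdot y)=h\,(a\cdot p)+a\cdot y',\qquad |a\cdot y'|<h.$$

Hence $a\cdot y$ has the sign of $a\cdot p$ if that integer is nonzero, and the sign of $a\cdot y'$ otherwise.

Start with $y=x$, and replace $y$ by $y'$ until it is zero. This gives $p_1,\ldots,p_s$ with $s\le d$. The sign of $a\cdot x$ is that of the first nonzero $a\cdot p_j$, and it is zero if there is none. Since $|a\cdot p_j|\le NB/2$, the same is true of $a\cdot\hat x$ for

$$\hat x=\sum_{j=1}^s(NB)^{s-j}p_j .$$

This vector has the stated size. We have made at most $d$ lattice reductions, each on numbers of $O(\beta+d(W+d))$ bits. ∎

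A *step of weight* $\omega$, where $\omega$ is a positive integer, is a procedure of the following kind. Given $x\in\mathbb Z^d$, it asks at most $d$ questions of the form "what is the sign of $a\cdot x$?". It then produces an integer $d\times d$ matrix $A$ and maps $x$ to $Ax$. The integer vectors $a$ and the matrix $A$ depend on $x$ only through the previous answers, and they are produced in $d^{O(1)}\omega$ bit operations. Every $a$ and every row of $A$ has $\ell_1$-norm at most $2^\omega$.

**Lemma 4** *Let a sequence of steps of total weight $W$ be applied to a vector with $\beta$-bit entries. The answers to all questions and the final vector can be computed in $d^{O(1)}(\beta+W)^{1+\varepsilon}$ bit operations.*

*Proof:* We define a procedure $\mathrm{RUN}(x,i,j)$. It records the answers obtained when steps $i,\ldots,j$ are applied to $x$, and it returns the product $A_j\cdots A_i$ of their matrices. For an empty range, it returns the identity. Otherwise, let $W'$ be the total weight of the range, and proceed as follows.

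1. Compute $\hat x$ by Lemma 3, with parameter $W'$.
2. Choose $l$ such that each of the ranges $i,\ldots,l-1$ and $l+1,\ldots,j$ has weight at most $W'/2$.
3. Compute $P=\mathrm{RUN}(\hat x,i,l-1)$.
4. Execute step $l$ directly on $P\hat x$, obtaining $A_l$.
5. Compute $Q=\mathrm{RUN}(A_lP\hat x,l+1,j)$, and return $QA_lP$.

On input $x$, a question in step $h$ of the range concerns the sign of $(a^{\mathsf T}A_{h-1}\cdots A_i)\,x$. The row vector in parentheses is integral and has $\ell_1$-norm at most $2^{W'}$. By induction over the questions, $x$ and $\hat x$ receive the same questions and give the same answers. They therefore produce the same matrices. Correctness of RUN follows by induction on the length of the range. At the end, we multiply the returned matrix by the original vector.

Charge the cost of line 1 of each recursive call to its caller. A call of weight $W'$ is then charged only for work on numbers of $d^{O(1)}W'$ bits, which amounts to $d^{O(1)}(W')^{1+\varepsilon}$ bit operations. The calls at recursion depth $h$ have weights at most $2^{-h}W$ and total weight at most $W$. Together they cost at most $d^{O(1)}2^{-h\varepsilon}W^{1+\varepsilon}$.

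These costs form a geometric series. Line 1 of the outermost call and the final multiplication account for the dependence on $\beta$. ∎

**Theorem 2** *There is an absolute constant $c$ such that, for every $\varepsilon>0$, the following holds. Given an influence diagram with rational tables and a strong junction tree with at most $K$ states per clique, the exact maximum expected utility and optimal policies for all decisions can be computed in $O(K^cL^{1+\varepsilon})$ bit operations.*

*Proof:* Multiply the pair of each table by the product of the denominators in that table. Since $\otimes$ is bilinear and $\mathsf M$ is positively homogeneous, this multiplies every pair in the collect operation by a positive number. The maximizing alternatives do not change, and all entries become integers. The ratio of the second component of the root's message to the first is still $\mathrm{MEU}$.

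Give each clique a size equal to $\lceil\log 2K\rceil$ plus the bit length of its tables. Let $L(C)$ be the total size of the subtree rooted at $C$. Then $L(C)=O(L\log 2K)$.

Define the *height* of a pair as the maximum of $|\phi|+|\theta|$. Heights are submultiplicative under $\otimes$, and forming a message multiplies the height by at most $2K$. Hence the message of $C$ has height $2^{O(L(C))}$.

Join every non-leaf clique to a child with the largest value of $L(\cdot)$. This partitions the tree into paths, as in Sleator and Tarjan (1983). We compute only the message of the top clique of each path.

Let $C_1,\ldots,C_r$ be one of the paths, listed from its leaf upward. Suppose that the messages entering it from other paths are known. Put $\omega_j=L(C_j)-L(C_{j-1})$, with $L(C_0)=0$. Combine the tables of $C_j$ and the messages entering $C_j$ from other paths, using a balanced tree of products. The resulting pair has height $H_j=2^{O(\omega_j)}$.

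Regard messages as vectors in $\mathbb Z^{2K}$, padded with zeros, and give $C_1$ the neutral incoming message $(1,0)$. We claim that the map from the incoming message $x$ of $C_j$ to its outgoing message is a step of weight $O(\omega_j)$.

After absorption, each entry of the pair of $C_j$ is a linear form in $x$ of $\ell_1$-norm at most $H_j$. A summation adds such forms. A maximization selects among them by asking for the signs of differences. Every form that occurs is a sum of at most $K$ initial forms, so all forms and differences have norm at most $2KH_j$. Each comparison disposes of one entry, so there are fewer than $2K$ questions. This proves the claim.

Lemma 4 now gives the message of $C_r$ and all maximizing alternatives along the path. Including the products, the cost is $K^{O(1)}L(C_r)^{1+\varepsilon}\log L$.

The value of $L(\cdot)$ at least halves whenever we descend from one path into another. The paths therefore fall into $O(\log(KL))$ levels, and the subtrees at their top cliques are disjoint within each level. Summing over the levels, and starting from a smaller $\varepsilon$, gives the bound. ∎

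## 5 THE DISTRIBUTE OPERATION

A distribute operation for utilities should provide the marginals

$$\rho_X=\mathsf M_{U\setminus\{X\}}(\phi_U\psi).$$

Call a random variable $X$ a *candidate* if it is not a descendant of any decision. Then $\sum_X\rho_X$ is the maximum expected utility when $X$ is moved to $I_0$. The *value of information* of $X$ is

$$\mathrm{VOI}(X)=\sum_X\rho_X-\mathrm{MEU}.$$

We prove lower bounds already for a question with a one-bit answer. In the *information problem*, we are given candidates $X_1,\ldots,X_n$ and prices $c_1,\ldots,c_n\ge0$. We must decide whether $\mathrm{VOI}(X_i)>c_i$ for some $i$.

Our examples have a common form. To a chain, we add variables $X_1,\ldots,X_n\in I_k$ without parents or children, each uniform on $\{-1,1\}$. We also add utility terms $X_i\,\eta_i(S_k)$. Appending the cliques $\{S_k,X_i\}$ to the path gives a strong junction tree. The term of an unobserved $X_i$ has mean zero under every strategy. Hence $\mathrm{MEU}=F(V_0)$, and

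$$\mathrm{VOI}(X_i)=\tfrac12F(V_0+\eta_i)+\tfrac12F(V_0-\eta_i)-F(V_0).\tag{1}$$

### 5.1 ARITHMETIC OPERATIONS

In this subsection, an arithmetic operation or a comparison of real numbers has unit cost. For fixed $K$, the collect operation on an initialized tree then costs $O(m)$.

**Theorem 3** *Let $K$ be fixed. Given an initialized strong junction tree with $m$ cliques for a diagram with $k\ge1$ decisions, the values of information of $n$ candidates can be computed in $O(m+nk)$ operations.*

*Proof:* First perform a collect operation. To find $\rho_X(x)$, it suffices to multiply the pair of a clique containing $X$ by the indicator of $X=x$, recompute the messages from there to the root, and read off the second component (Shachter, 1999, Section 5). We shorten these recomputations.

For a clique $C$ with parent $P$, let $f_C(y)$ be the message of $P$ when $C$ sends $y$ and the other children send their original messages. This map is determined by the product of the tables of $P$ and those other messages. All these products can be found in $O(m)$ operations, using prefix and suffix products over each list of children.

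Call a clique a *stop* if it is the root or if a decision is eliminated in it. There are at most $k+1$ stops. If $P$ is not a stop, then $f_C$ is linear.

For each nonroot clique $C$, let $J_C$ be the matrix that carries the message of $C$ to the message entering the nearest stop strictly above $C$. It is the identity if $P$ is a stop, and it is $J_Pf_C$ otherwise. Working outward from the root, we compute all these matrices, and the edges at which they end, in $O(m)$ operations.

A changed message can now be moved through the next stop in $O(1)$ operations. It reaches the root in $O(k)$ operations. ∎

For the lower bound, we use *algebraic computation trees*. These model arbitrary algorithms that use real constants, the four arithmetic operations, square roots, and sign tests. Ben-Or (1983) proves that such a tree deciding membership in a subset of $\mathbb R^n$ with $N$ connected components has depth at least $\gamma\log N-\gamma'n$. Here $\gamma$ and $\gamma'$ are absolute positive constants.

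Our example is a two-state relative of the approximation of the square function by Yarotsky (2017).

**Theorem 4** *For all $n\ge1$ and all $k$ above an absolute constant, there is an influence diagram with binary variables, $k$ decisions, $n$ candidates, and a strong junction tree with $n+k$ cliques of at most three variables, for which the following holds. With the utilities and prices as inputs, every algebraic computation tree for the information problem has depth $\Omega(nk)$.*

*Proof:* We use a chain with states $\mathsf a$ and $\mathsf b$, with $s_0=\mathsf a$ and $V_0=0$. In state $\mathsf a$, the decision selects the next state. In state $\mathsf b$, the next state is uniformly random. The $j$th stage to be absorbed gives utility $4^{-j}$ in state $\mathsf b$.

Start the recursion from the table $(A_0,B_0)=(0,\tau)$, where $|\tau|\le1$. Then

$$A_{j+1}=\max(A_j,B_j),\qquad B_{j+1}=\tfrac12(A_j+B_j)+4^{-(j+1)}.$$

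Put $x=(1+\tau)/2$. Let $\alpha_j$ and $\beta_j$ be the distances from $x$ to the nearest even and the nearest odd multiple of $2^{-j}$. We claim that

$$A_j=x^2-\alpha_j^2,\qquad B_j=x^2-\beta_j^2 .\tag{2}$$

For $j=0$, this holds because $\alpha_0=x$ and $\beta_0=1-x$. In general,

$$\alpha_j+\beta_j=2^{-j},\qquad \alpha_{j+1}=\min(\alpha_j,\beta_j),\qquad \beta_{j+1}=\tfrac12|\alpha_j-\beta_j| .$$

Hence $\frac12(\alpha_j^2+\beta_j^2)=4^{-(j+1)}+\beta_{j+1}^2$, and (2) follows by induction.

Let $k\ge2$ and $h=2^{2-k}$, and let $\delta(\tau)$ be the distance from $\tau$ to $h\mathbb Z$. Since $1\in h\mathbb Z$, we have $\alpha_k=\delta(\tau)/2$. Thus

$$F\big((0,\tau)\big)=A_k=\tfrac14\big((1+\tau)^2-\delta(\tau)^2\big).$$

Take $\eta_i=(0,\tau_i)$. By (1),

$$\mathrm{VOI}(X_i)=\tfrac14\big(\tau_i^2-\delta(\tau_i)^2\big).$$

For $h/4\le\tau_i\le1$, set $c_i=\frac14(\tau_i^2-h^2/16)$, which is non-negative. Then $\mathrm{VOI}(X_i)\le c_i$ if and only if $\delta(\tau_i)\ge h/4$. So a tree for the information problem, with $O(n)$ additional operations, decides membership in

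$$\{\tau\in[0,1]^n:\ \delta(\tau_i)\ge h/4\text{ for all }i\}.$$

This set has $h^{-n}=2^{(k-2)n}$ connected components. By Ben-Or's theorem, the depth is at least $\gamma(k-2)n-O(n)$. ∎

For $k=n$, the collect operation on these diagrams takes linearly many operations, while any computation of all the marginals takes quadratically many.

### 5.2 BIT OPERATIONS

Theorem 4 does not cover algorithms that inspect the digits of their input. For these, we use the Strong Exponential Time Hypothesis (SETH). It states that, for every $\delta>0$, there is an $r$ such that $r$-SAT on $v$ variables cannot be solved in time $O(2^{(1-\delta)v})$.

SETH has the following consequence (Williams, 2005, with the sparsification lemma of Impagliazzo et al., 2001). Let $a^1,\ldots,a^n,b^1,\ldots,b^n\in\{0,1\}^\ell$, where $\ell=\lceil\log^2n\rceil$. For no $\varepsilon>0$ can one decide in time $O(n^{2-\varepsilon})$ whether $a^i\cdot b^j=0$ for some $i$ and $j$.

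**Theorem 5** *Assume SETH, and let $\varepsilon>0$. Neither of the following tasks can be performed in time $O(L^{2-\varepsilon})$, even when the strong junction tree is a path.*

*(a) Solve the information problem when the cliques have at most 722 states, the probabilities lie in $\{0,\frac12,1\}$, and all utilities, prices, and numbers in the collect operation have $O(\log^2L)$ bits.*

*(b) Approximate $\max_i\mathrm{VOI}(X_i)$ with additive error $1/(5\log^2L)$ when the cliques have $O(\log^4L)$ states and every utility table has entries in $\{-1,0,1\}$.*

*Proof:* Given the vectors, put $\mu_i=\min_j a^i\cdot b^j$. We must decide whether some $\mu_i$ is zero. Both constructions below take time $n(\log n)^{O(1)}$, which therefore also bounds $L$.

(a) The chain has 19 states: the operands $s\in\mathcal O$, a copy $\bar s$ of each operand, and the initial state $*$. Its cliques have $2\cdot19^2=722$ states.

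The terminal utility $V_0$ is $1$ at $\bar u$, is $-1$ at $\overline{-u}$ and at $*$, and is zero elsewhere. The table $\eta_i$ is $\kappa(a^i)$ at $\bar q$, is $-\kappa(a^i)$ at $\overline{-q}$, and is zero elsewhere.

For each $j$, the chain has a block of stages, absorbed in the following order. A state for which no move is specified stays where it is.

1. One stage moves every $s\in\mathcal O$ to $\bar s$.
2. The next stages act on $\mathcal O$ according to the program $q\leftarrow\max(q,-q)$, $\mathrm{POP}(b^j_1),\ldots,\mathrm{POP}(b^j_\ell)$.
3. One stage lets the decision in state $*$ choose between $*$ and $g$.

Start the recursion from $V_0\pm\eta_i$. The entries at the copies never change. Hence, after part 1 of each block, the table on $\mathcal O$ encodes

$$u=1,\qquad q=\pm\kappa(a^i),\qquad t=g=0,$$

with offset 0 and scale 1. By Lemmas 1 and 2, the entry at $g$ after part 2 is $o_i-\lambda\,(a^i\cdot b^j)$, where $\lambda=2^{-(9\ell+1)}$ and $o_i$ is the final offset.

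The offset is determined by the results of the maximizations. The first instruction removes the sign of $q$. The vector $b^j$ affects only $g$, which is never used to compute another register or a maximum. So $o_i$ depends neither on the sign nor on $j$.

All entries lie in $[-1,1]$, and the entry at $*$ starts at $-1$. Part 3 therefore accumulates the maximum over the blocks at $*$. By (1),

$$\mathrm{VOI}(X_i)=o_i-\lambda\mu_i-F(V_0).$$

Set $c_i=o_i-\lambda/2-F(V_0)$. Then $\mathrm{VOI}(X_i)>c_i$ if and only if $\mu_i=0$. If some $c_i$ is negative, we can answer yes at once, since values of information are non-negative.

Each $o_i$ is found by running a single block, and $F(V_0)$ is found by one collect operation. Every block starts afresh from the copies, so all the numbers have $O(\ell)$ bits. This gives the stated construction time.

(b) The chain has states $*,0,1,\ldots,\ell$, with $s_0=*$ and $V_0=0$. It has $n$ stages, and only the state $*$ can be left. In stage $j$, the decision either stays at $*$ or draws $l$ uniformly from $\{1,\ldots,\ell\}$. In the latter case, the next state is $l$ if $b^j_l=1$, and $0$ otherwise.

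Put $\eta_i(*)=-1$, $\eta_i(0)=0$, and $\eta_i(l)=-a^i_l$. Then $F(0)=0$, $F(-\eta_i)=1$, and $F(\eta_i)=-\mu_i/\ell$. By (1),

$$\mathrm{VOI}(X_i)=\tfrac12(1-\mu_i/\ell).$$

The largest value is $\frac12$ if some $\mu_i=0$, and at most $\frac12-\frac1{2\ell}$ otherwise. For large $n$ we have $\ell\le\log^2L$, so the stated accuracy separates the two cases. ∎

The exponent 2 in part (a) is the right one. If we move a candidate to $I_0$ and add it to every clique, we obtain a strong junction tree with at most $K^2$ states per clique, as in the table expansion of Dittmer and Jensen (1997). Applying Theorem 2 once per candidate then solves the information problem exactly in $O(L^{2+\varepsilon})$ bit operations, for every fixed $K$.

## 6 CONCLUSION

For strong junction trees with bounded cliques, we have determined the exponents of two exact computations. Solving the diagram has bit complexity exponent 1, although message passing in the tree has exponent 2. The information problem has exponent 2. This holds unconditionally for algebraic computation trees, and under SETH for bit operations.

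The utility differences in Theorems 1 and 4 are exponentially small, so those theorems do not restrict approximate computation. Theorem 5(b) does, but it lets the cliques grow polylogarithmically.

We have not optimized the power of $K$ in Theorem 2, and we do not claim that the algorithm is faster on diagrams of practical size. It remains open whether an exact algorithm can be almost linear in the number of cliques and in their size at the same time.
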